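# How Much Context Does In-Context Search Need? Memory–Attempt Trade-offs under Worst-Case Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning models keep failed attempts in context, whereas backtracking procedures erase them. We ask how much has to be kept. A searcher seeks the single correct trace of $n$ steps, with $W$ choices per step. After each failure, a worst-case reflection that may read the context names at most $L$ steps, one of which is the first error. The context is an arbitrary memory of $S$ bits. For fixed $L\ge2$, $W\ge8$ and long traces ($n\gtrsim W^L$), we prove the following, up to logarithmic factors. With unlimited context the optimal number of attempts is $nW^L$. To attain it with success probability $1/2$, a context of $nW^{L-2}$ bits is necessary and sufficient. Below this threshold every randomized searcher pays a polynomial penalty, which we determine for $L=3$: with room for constantly many traces, the optimum rises from $nW^3$ to $nW^{7/2}$. These results also hold for a reflection that names one step, is right with probability at least $1/L$, and is otherwise adversarial. If success from $L$-step shortlists must be certain, the threshold moves to $nW^{L-1}$, and between constantly many traces and this threshold the optimum is $n^2W^{2L-1}/S$.

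## 1 Introduction

A large reasoning model often solves a problem by proposing a solution, criticizing it and trying again. Wolf, Wies and Shashua (2026) gave a sampling-complexity theory of this in-context search. They showed that if reflection locates the first error often enough, and blames correct steps only boundedly often, polynomially many attempts suffice on problems where independent sampling needs exponentially many. Their procedure keeps the whole history in context. Their motivating question was whether it can match the tree search of Shalev-Shwartz and Shashua (2025), which deletes failed branches.

We study the converse question: can a searcher that deletes or summarizes its failures match one that keeps them? With exact reflection it can, since it only needs the correct prefix found so far. Actual reflection is far from exact. On the benchmark of Tyen et al. (2024), the best overall accuracy of a prompted model at locating the first mistake was about 53%.

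We show that ambiguous reflection puts a limit on how far the history can be compressed. Our framework (Section 3) allows any summary that fits in $S$ bits, any computation and fresh randomness. Reflection narrows the first error down to $L$ suspects. By repeatedly accusing $L-1$ early steps, it can keep $W^{L-1}$ lines of reasoning plausible. Progress on a discarded line is expensive to recover, because the reflection need not give the same hints twice.

The table summarizes the results for one correct trace, fixed $L\ge2$, $W\ge8$ and $n\ge\max\{W^L,320L\}$. Constants and logarithms are omitted.

| Success probability | Attempts with unlimited context | Context needed to match this | Attempts with room for $O(1)$ traces |
|---|---|---|---|
| $1/2$ | $nW^L$ | $nW^{L-2}$ | $nW^2$ if $L=2$; $nW^{7/2}$ if $L=3$ |
| $1$ | $nW^L$ | $nW^{L-1}$ | $nW^{2L-1}$ |

The unlimited-context column is the baseline. In this regime, our contributions are:

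- We find the context threshold for near-optimal search at constant confidence, for every $L\ge2$. For $L=3$ we also find the trade-off below the threshold (Section 4). For $L\ge4$ that part of the curve remains open.
- We find the trade-off for certain success, for every $L\ge2$. Allowing a constant failure probability saves a factor of $W$ in context, and no more (Section 5).

## 2 Related Work

**Search with first-error feedback:** The closest work is Wolf et al. (2026), whose search space we use and whose reflection signal we weaken. They do not restrict the context. Xu et al. (2025) show that exact first-error feedback has transfer eluder dimension $O(nW)$. Tyen et al. (2024) and Samanta et al. (2026) study backtracking to a located error empirically. Azarmehr et al. (2026) show that in a fully observed Markov-chain model, an optimal procedure only needs to resume from its best state. We know of no earlier memory lower bound for search with ambiguous first-error feedback.

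**Noisy and memory-bounded search:** The noisy search algorithms of Feige et al. (1994) and Emamjomeh-Zadeh et al. (2016) require answers that are right with probability above $1/2$. Our lower bounds concern accuracy at most $1/2$. Doerr and Winzen (2014) show that one stored guess suffices for asymptotically optimal Mastermind with constantly many colors, while Raz (2016) shows that memory is essential for learning parities. Our adversary sees the searcher's state, as in the white-box streaming model of Ajtai et al. (2022).

**Techniques:** We borrow the decomposition into flat sources of Chor and Goldreich (1988) and the direct-sum method of information complexity (Bar-Yossef et al., 2004). Our potential trades fixed coordinates against entropy deficiency, in the spirit of Göös et al. (2017). Our randomized searchers divide their effort among all scales, as in the restart schedule of Luby et al. (1993).

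## 3 In-Context Search with a Bounded Context

### 3.1 Reasoning Traces

A trace is a string in $[W]^n$, where $n,W\ge2$. Exactly one trace $y^\star$ is correct, as in the main theorem of Wolf et al. A prefix is correct if it is a prefix of $y^\star$. In round $t$ the searcher submits an attempt $\omega_t$, and the search ends if $\omega_t=y^\star$. Otherwise, $k(\omega_t)$ denotes the first position at which the two differ.

### 3.2 Reflection as an Ambiguous Signal

**Definition 3.1 (Shortlist reflection).** Fix $L\le n$. After a failed attempt, the searcher receives a set $R_t\subseteq[n]$ with $|R_t|\le L$ and $k(\omega_t)\in R_t$.

**Definition 3.2 ($p$-accurate reflection).** After a failed attempt, the searcher receives one position. Conditionally on the past and on $\omega_t$, it equals $k(\omega_t)$ with probability at least $p$.

In both cases the reflection is otherwise arbitrary. It may depend on $y^\star$ and on the entire past, including the contents of the context. It cannot see the searcher's future coin tosses.

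Definition 3.2 is the adaptive reflection signal of Wolf et al. with no warm-up ($m_r=0$) and no limit on false positives.

### 3.3 Context as Memory

**Definition 3.3 ($S$-bit searcher).** The context is a string $\sigma_t\in\{0,1\}^S$, with $\sigma_0$ fixed. The attempt $\omega_t$ is a randomized function of $\sigma_{t-1}$. The next context $\sigma_t$ is a randomized function of $\sigma_{t-1}$, $\omega_t$ and the reflection. Each function uses fresh coins.

This covers sliding windows, pruned search trees, written summaries and stored logit corrections. One trace occupies about $n\log_2W$ bits.

Let $T^*(S,\delta)$ be the least $T$ for which some $S$-bit searcher succeeds within $T$ attempts with probability at least $1-\delta$, for every $y^\star$ and every shortlist reflection. We state our theorems for shortlists. The next proposition, proved in Appendix I, transfers them to single-step reflection.

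**Proposition 3.4 (Transfer).** Every lower bound on $T^*(S,\delta)$ also holds for $1/L$-accurate reflection. Conversely, a shortlist searcher making $T$ attempts can be run with $1/L$-accurate reflection using $qT$ attempts, where $q=\lceil2L^4\ln(T/\delta')\rceil$ and $\delta'\in(0,1)$. This adds $\delta'$ to its failure probability and $O(n\log W+q\log n)$ bits to its context.

A run of $T$ rounds has at most $T$ false positives. Our lower bounds therefore also apply under the bounded false-positive assumption of Wolf et al., whenever its budget is at least the stated bound.

## 4 When Is a Short Context Enough?

Throughout, $c>0$ denotes an absolute constant whose value may change between occurrences.

### 4.1 Failure Modes

A searcher that cannot store every plausible line may choose one at random and pursue it. The reflection cannot predict this choice, so one might expect randomness to replace memory. For $L\ge3$ it does not.

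**Theorem 4.1 (Short contexts cost attempts).** Suppose that:

1. $L\ge2$, $W\ge8$ and $n\ge320L$;
2. $S\ge\max\{n,W^{L-1}\}$.

Then
$$
T^*(S,1/2)\ \ge\ c^L\,nW^L\left(1+\frac{nW^{L-2}}{S}\right)^{1/(L-1)}.
$$

When the searcher gets far along the true line, the reflection clears one early step and uses the freed accusation to open a new branching farther down. It does the same on false lines, much more often than chance would allow. The searcher then sees more promising lines than it can finish or store. The proof is in Appendix E.

### 4.2 Success Conditions

The penalty in Theorem 4.1 becomes constant at $S=nW^{L-2}$. This is the correct threshold, up to logarithms.

**Theorem 4.2 (Search at the threshold).** For every $L\ge2$, there is a searcher with $O(W^{L-2}(n+W)\log W)$ bits of context whose expected number of attempts is at most
$$
(n+1)W^L(1+\ln n).
$$

For three suspects, Theorem 4.1 is also tight below the threshold.

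**Theorem 4.3 (Three suspects).** Let $L=3$ and $s\ge\max\{n,W\}$. There is a searcher with $O(s\log W)$ bits of context whose expected number of attempts is
$$
O\!\left(nW^3\sqrt{1+nW/s}\;\log^2n\right).
$$

The proofs are in Appendices F and G. Together with Markov's inequality, they give the following.

**Corollary (Context threshold).** Fix $L\ge2$, and let $W\ge8$, $n\ge\max\{W^L,320L\}$ and $S\ge C_Ln\log W$ for a sufficiently large constant $C_L$.

- If $T^*(S,1/2)\le\rho\,nW^L$, then $S=\Omega_L(nW^{L-2}/\rho^{L-1})$.
- Some $S=O_L(nW^{L-2}\log W)$ achieves $\rho=O(\log n)$.
- For $L=3$, $T^*(S,1/2)=\widetilde\Theta\big(nW^3\sqrt{1+nW/S}\big)$, where the tilde hides logarithms of $n$ and $W$.

By Proposition 3.4, these statements also hold for $1/L$-accurate reflection, with one more logarithmic factor in the upper bounds on attempts.

## 5 Confidence and Certainty

### 5.1 The Cost of High Confidence

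Restarting a searcher reduces its failure probability to $\delta$ at a multiplicative cost of $O(\log(1/\delta))$. With a short context, such a factor over the baseline is unavoidable for a range of $\delta$.

**Theorem 5.1 (Confidence requires context).** Under the assumptions of Theorem 4.1, for every $0\le\delta\le1/4$,
$$
T^*(S,\delta)\ \ge\ c^L\,nW^L\min\left\{\log\frac1\delta,\ 1+\frac{nW^{L-1}}S\right\},
$$
where $\log(1/0)=\infty$.

### 5.2 Search That Always Succeeds

**Theorem 5.2 (Deterministic trade-off).** Let $L\ge1$ and $s\ge\max\{n,W^L\}$. There is a deterministic searcher with $O(L^2s\log W)$ bits of context that always succeeds within
$$
2nW^L+2^L\,\frac{n^2W^{2L-1}}s
$$
attempts.

The proofs are in Appendices D and H. In the regime of the preceding corollary, they show that $T^*(S,0)$ equals
$$
nW^L+\frac{n^2W^{2L-1}}S
$$
up to a factor $O_L(\log W)$. In particular, a large context gives $O_L(nW^L)$ attempts at every confidence level.

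## 6 Discussion

Under worst-case reflection, the value of keeping failed attempts depends on how ambiguous the reflection is. With one or two suspects, a few long traces' worth of context is nearly as good as the full history at constant confidence. Each further suspect multiplies the necessary context by $W$. The lower bounds allow arbitrary summaries and unlimited computation, so better compression cannot remove this requirement. Appendix A describes the scope of these conclusions.

## Appendix A: Limitations

**Assumptions:** The hard reflections are tailored to the searcher, read its context and have unlimited memory. They show what an accuracy guarantee alone can imply. We do not claim that actual models reflect in this way, and we report no experiments. The upper bounds assume one correct trace and the ability to enumerate next steps.

**Theoretical results:** The bounds match up to logarithms and factors exponential in $L$. For $L\ge4$, we do not determine the constant-confidence trade-off below the threshold. It lies between the bounds of Theorems 4.1 and 5.2. The tight result for certain success concerns shortlists only.

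## Appendix B: Tree Representation

Identify prefixes with nodes of the $W$-ary tree. The *position* of a node $h$ is $|h|+1$, the index of the step taken there. A *fork* of a subtree is a node with at least two children in that subtree. A subtree with $N$ nodes can be stored in $O(N\log W)$ bits.

**Fact B.1.** Suppose an attempt passes through a child $ha$ of $h$, and its shortlist omits the position of $h$. Then every other child of $h$ is incorrect.

Indeed, if another child were correct, the first error would be at that position.

**Fact B.2.** Let $\mathcal A$ be a finite set of nodes, none a prefix of $\omega$. Suppose their prefixes form a subtree with at most $L-1$ forks on each path. Then $\omega$ first differs from the members of $\mathcal A$ at no more than $L$ distinct positions.

Indeed, take a member that attains the largest such position. Each smaller one is the position of a fork on the path to that member.

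## Appendix C: Constructing Hard Reflections

In Appendices C–E, fix an $S$-bit searcher and assume the hypotheses of Theorem 4.1. Put
$$
V=\lfloor W/4\rfloor\ge\max\{2,W/8\},\qquad K=V^{L-1},\qquad m=\lfloor n/8\rfloor\ge80.
$$
Information is measured in nats. Let $Y$ be an infinite uniformly random string over $[W]$, and set $y^\star=Y_{\le n}$. When comparing attempts with longer strings, pad the attempts with 1s. A lower bound on the failure probability for random $Y$ implies the same bound for some fixed $y^\star$.

### C.1 Two Elementary Lemmas

**Lemma C.1.** Let $\nu$ be a distribution on $[W]$ with KL divergence $\kappa$ from uniform. There is a random set $\Sigma$ of size $1$ or $V$ such that a uniform element of $\Sigma$ has law $\nu$, and $\Pr[|\Sigma|=1]\le12\kappa$.

*Proof.* Call $a$ heavy if $\nu_a>2/W$, and let $q$ be the total heavy mass. In
$$
\kappa=\sum_a\big(\nu_a\ln(W\nu_a)-\nu_a+1/W\big),
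$$
every term is nonnegative. A heavy term is at least $(\ln2-\frac12)\nu_a\ge\nu_a/6$. Hence $q\le6\kappa$.

If $q>1/2$, let $\Sigma$ be a singleton drawn from $\nu$. Otherwise, conditioning $\nu$ on non-heavy symbols gives atoms of size at most $4/W\le1/V$. Such a distribution is a mixture of uniform distributions on $V$-element sets, since these are the vertices of the corresponding polytope. Use this mixture with probability $1-q$. With probability $q$, use a singleton drawn from the heavy part. ∎

**Lemma C.2.**

(i) If $X_1,\dots,X_K$ are independent and $Z$ takes at most $2^S$ values, then $\sum_xI(X_x;Z)\le S$.

(ii) If two laws of $(X,Z)$ satisfy $\pi\le\Lambda\pi'$, then $I_\pi(X;Z)\le\Lambda\big(I_{\pi'}(X;Z)+1\big)$.

*Proof.* For (i), independence bounds the sum by $I(X_1,\dots,X_K;Z)\le H(Z)$. For (ii), write $\pi'$ as a mixture with weight $1/\Lambda$ on $\pi$, and let the bit $J$ indicate the component. Then
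$$
\Lambda^{-1}I_\pi(X;Z)\le I(X;Z\mid J)\le I(X;Z,J)\le I_{\pi'}(X;Z)+\ln2.\qquad∎
$$

### C.2 Records, Decoys and Phases

The reflection works in phases. Between phases it holds a discrete *record* $\mathcal H$, which includes the searcher's current context and a prefix $u$ of $Y$. Initially $u$ is empty.

Let $\mu$ be the law of $Y$ given $\mathcal H$. Let $\kappa(h)$ be the divergence from uniform of the next symbol after $h$ under $\mu$. Define
$$
\Phi(\mathcal H)=|u|+12\,\mathbb E_\mu\sum_{i\ge|u|}\kappa(Y_{\le i}).
$$
By the chain rule, the expectation is the divergence from uniform of the suffix after $u$. Initially $\Phi=0$.

**Decoys.** Given a record with finite potential, consider the following experiment.

1. Starting at $u$, independently choose the children of each node $h$ by applying Lemma C.1 to its next-symbol distribution. Call the resulting tree $\Gamma$. A *walk* in $\Gamma$ repeatedly takes a uniform child.
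2. The $K$ nodes reached immediately after $L-1$ forks are the *heads*. Index them by $x\in[V]^{L-1}$, and let $\Gamma_0$ be the part of $\Gamma$ down to the heads.
3. From each head, walk independently through $m$ forks. The node reached is its *first tip*.
4. At the next fork, start an independent infinite walk from each of its $V$ children. The nodes reached after $m$ more forks are the head's *second tips*. Let $X_x$ be these $V$ infinite strings.
5. Choose $x^\star$ uniformly, and let $u'$ be that head, the *true head*. Let $Y$ be a uniform member of $X_{x^\star}$.

Here $Y$ is a walk in $\Gamma$, so it has law $\mu$. Its expected number of one-child nodes is at most $\Phi-|u|$, so all the required forks exist almost surely. The reflection knows $Y$ and draws everything else from its conditional law given $Y$.

Given $(\Gamma_0,u')$, the string $Y$ has law $\mu$ conditioned on beginning with $u'$. Given $\Gamma_0$, the variables $X_x$ are independent.

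**Phases.** A phase runs the searcher from its recorded context and maintains a set of *live* tips. An attempt *hits* a live tip if it passes through it. In each round, a rule updates the live set until the attempt passes through no live tip. The reply is the set of positions at most $n$ where the attempt first differs from a live tip.

Our two rules, given in Appendices D and E, have the following properties:

- They use only the indices of the tips hit, the index $x^\star$ and independent coins.
- A tip that has been hit is never live again.
- The live tips span at most $L-1$ forks on each path. By Fact B.2, replies have size at most $L$.

A phase lasts $\tau$ rounds unless its rule *cuts* it short. It is *lost* if at some time no live tip is a prefix of $Y$. For the analysis, we let it continue even after a loss or a correct attempt. Let $Z$ be the final context.

The choice of $Y$ within $X_{x^\star}$ does not affect the run, and $Y$ is independent of $\Gamma_0$ given $u'$. Therefore, conditionally on the record,
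$$
I(Y;Z\mid u')\le\frac1K\sum_x I(X_x;Z\mid\Gamma_0,\,x^\star=x).\tag{1}
$$

**Lemma C.3.** Under any such rule, the expected number of hits is at most
$$
\frac{2\tau}{m(V-1)}.
$$

*Proof.* Associate with each tip the last $m$ fork choices that lead to it. These choices are independent uniform indices in $[V]$. Fix one, made at a fork $h$. It is *found* if an attempt passes through the selected child. An attempt *misses* it if it passes through $h$ but not through that child.

Condition on $\Gamma$, $x^\star$, all other choice indices and all coins. Until the choice is found, the run does not depend on its value. Consider the run in which every attempt through $h$ is treated as missing it, and suppose $j\le V$ distinct children of $h$ in $\Gamma$ are tried. In the actual run, the choice is found with probability $j/V$. Its expected number of misses is at least
$$
\sum_{i=1}^j\left(1-\frac iV\right)\ge\frac jV\cdot\frac{V-1}2.
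$$

An attempt misses at most one choice, since after a miss it cannot reach a fork associated with another choice. The expected number of choices found is thus at most $2\tau/(V-1)$. Every hit requires all $m$ choices of its tip to be found. ∎

### C.3 Chaining the Phases

**Lemma C.4.** Suppose that, from every record, a phase is cut with probability at most $1/20$, is lost with probability at most $\lambda$, and satisfies $I(Y;Z\mid u')\le\iota$. Let the integer $P\ge1$ satisfy
$$
(P-1)\big(L+24(\iota+2)\big)\le n/40.\tag{2}
$$

(a) If $P\lambda\le1/10$, some reflection makes at least $P\tau/2$ attempts fail with probability at least $7/10$.

(b) If $\lambda\le1/40$ and phases are never cut, some reflection makes at least $P\tau/2$ attempts fail with probability greater than $2^{-P-1}$.

*Proof of (a).* Run $P$ phases. After drawing the decoys, *skip* the phase if the second tip on $Y$ has depth greater than $n$. A skipped phase uses no rounds and leaves the context unchanged. In either case, append $u'$, the skip bit and the resulting context to the record. The new prefix is $u'$.

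In a played phase that has not been lost, every attempt differs from a live prefix of $Y$ of length at most $n$. The attempt therefore fails, and the reply contains its first error. The actual reflection follows this process until a played phase is lost or the phases end. From then on it returns $\{k(\omega_t)\}$. Records and conditional laws are defined by the process that continues through losses.

We first bound the growth of $\Phi$. The length $|u'|$ is a stopping time of the walk. Put
$$
d=\mathbb E\sum_{|u|\le i<|u'|}\kappa(Y_{\le i}).
$$
Lemma C.1 gives $\mathbb E|u'|\le|u|+L-1+12d$. Revealing $u'$ lowers the expected divergence of the remaining suffix by $d$. It therefore raises the expected potential by at most $L-1$.

Revealing another variable raises the expected suffix divergence by its conditional mutual information with $Y$. The remaining new entries are determined by the skip bit and $Z$, where $Z$ is hypothetical in a skipped phase. Their information is at most $\iota+\ln2$. By (2), $\mathbb E\Phi\le n/40$ at the start of every phase.

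The second tip on $Y$ follows $L+2m\le n/2$ forks after $u$. The rest of its depth consists of $|u|$ and one-child nodes, and has conditional expectation at most $\Phi$. By Markov's inequality, each phase is skipped with probability at most $2\mathbb E\Phi/n\le1/20$.

The expected number of skipped or cut phases is at most $P/10$. With probability at least $4/5$, at least $P/2$ phases run for all $\tau$ rounds. The probability of any loss is at most $1/10$. This proves (a).

*Proof of (b).* Now also skip a phase if
$$
\Pr[\text{loss}\mid\mathcal H,u',Y]>1/2.
$$
This happens with probability at most $2\lambda$. Given $(\mathcal H,u',Y)$, the phase is now skipped or not lost with probability at least $1/2$. Using an extra coin, choose a subevent $\mathcal K$ of this event with conditional probability exactly $1/2$. The reflection continues only if $\mathcal K$ occurs, and records that fact.

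The events $\mathcal K$ of all $P$ phases occur with probability $2^{-P}$. Condition on them. The event of one phase changes neither the law of earlier phases nor that of $(\mathcal H,u',Y)$. By Lemma C.2(ii), the information in the skip bit and $Z$ becomes at most $2(\iota+2)$. Thus (2) again gives $\mathbb E\Phi\le n/40$.

Conditioning at most doubles the skip probability, making it at most $2(1/20+2\lambda)\le1/5$. With conditional probability at least $3/5$, at least $P/2$ phases are played, and none of them is lost. Finally, $\frac35\,2^{-P}>2^{-P-1}$. ∎

## Appendix D: Proof of Theorem 5.1

Initially make all $K$ first tips live. Remove a tip when it is hit, and never cut the phase. Take
$$
\tau=\lfloor Km(V-1)/80\rfloor\ge c^LnW^L.
$$

The run is independent of $x^\star$. Lemma C.3 therefore bounds the loss probability by $\lambda=1/40$. By (1) and Lemma C.2(i), we may take $\iota=S/K$, which is at least 1.

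Apply Lemma C.4(b) with
$$
P=\min\left\{\left\lfloor\log_2\frac1\delta\right\rfloor-1,\ \ 1+\left\lfloor\frac{nK}{40(L+72)S}\right\rfloor\right\}.
$$
This satisfies (2) and $2^{-P-1}\ge\delta$. Hence $T^*(S,\delta)\ge P\tau/2$, which is the stated bound. ∎

Applying Lemma C.4(a) to the same rule with $P=1$ also gives
$$
T^*(S,1/2)\ge c^LnW^L.\tag{3}
$$

## Appendix E: Proof of Theorem 4.1

The preceding rule loses when the searcher hits the true first tip. We now arrange to survive that event while revealing little about the true head. Set
$$
Q=\left\lceil(VS/n)^{1/(L-1)}\right\rceil\ge2,\qquad \tau=\left\lfloor Q^{L-1}m(V-1)/40\right\rfloor.
$$

**The rule.** A *group* is the set of heads whose indices share a given nonempty prefix. Groups form a $V$-ary hierarchy, with individual heads at the bottom. Each head is *exposed*, *protected* or *dead*. Initially all are exposed.

The live tips are the first tips of exposed heads and the unhit second tips of protected heads. A *trial* of a group has two outcomes:

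- With probability $1/Q$, the group **wins**. Its exposed heads become protected, and all heads in its sibling groups die.
- Otherwise it **fails**. Its exposed heads die, and all other heads are unaffected.

Whenever one outcome would kill the true head, the other outcome is forced.

Hitting the first tip of an exposed head triggers a trial of that head. The $Q$-th failure among the children of a group immediately triggers a trial of that group. The $Q$-th failure among the top-level groups cuts the phase at the end of the round. After the trials of a round, any live second tip on the attempt is hit and removed.

An exposed head has at most $L-1$ forks above it. A protected head lies in a group that has won, so one of these forks has disappeared from the subtree of live tips. Its second tips add one fork. The rule therefore has the properties required in Appendix C.2.

**Cut probability.** After a trial of a group, or a win by one of its children, that group has no exposed heads. So each group is tried at most once, and each family of siblings has at most $Q$ trials.

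By induction up the hierarchy, a cut requires at least $Q^{L-1}$ hits. Lemma C.3 bounds the expected number of hits by $Q^{L-1}/20$. The cut probability is at most $1/20$.

**Comparison with an unforced run.** The *reference run* uses the same rule with no forced outcomes. It does not depend on $x^\star$.

Fix the decoys and $x^\star$. At most one win is forced, since the true head is protected afterwards. Forced failures occur only in the $L-1$ sibling families along the true index, so there are at most $Q(L-1)$ of them. Every run is therefore more likely under the actual rule than under the reference rule by a factor of at most
$$
Q(1-1/Q)^{-Q(L-1)}\le4^{L-1}Q=:\Lambda.\tag{4}
$$

**Loss probability.** The true head never dies, so a loss requires a hit on the second tip of $Y$. In the reference run, that tip is uniform among $KV$ tips and independent of the run. Lemma C.3 and (4) bound the loss probability by
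$$
\lambda=\frac{\Lambda Q^{L-1}}{20KV}=\frac{4^{L-1}}{20}\left(\frac QV\right)^L.
$$

**Information.** In the reference run, Lemma C.2(i) gives $\sum_xI(X_x;Z\mid\Gamma_0)\le S$. For each $x$ and each value of $\Gamma_0$, apply Lemma C.2(ii) using (4). By (1) and $S\ge K$,
$$
I(Y;Z\mid u')\le\Lambda(S/K+1)\le2\Lambda S/K=:\iota.
$$

**Conclusion.** Suppose first that $\lambda\le1/10$. Take the largest integer $P$ satisfying (2) and $P\lambda\le1/10$. Then
$$
P\ge c^L\min\left\{\frac{V^L}{Q^L},\ \frac{nV^{L-1}}{QS}\right\}=c^L\frac{V^L}{Q^L},
$$
because $Q^{L-1}\ge VS/n$. Lemma C.4(a) yields
$$
T^*(S,1/2)\ge P\tau/2\ge c^LnW^L\cdot\frac VQ.\tag{5}
$$

If $\lambda>1/10$, then $V/Q<4$, and (5) follows from (3). Finally,
$$
\frac VQ\ge\frac12\left(\frac{nV^{L-2}}S\right)^{1/(L-1)}\ge\frac1{16}\left(\frac{nW^{L-2}}S\right)^{1/(L-1)}.
$$
Taking the larger of (3) and (5) proves the theorem. ∎

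## Appendix F: Proof of Theorem 4.2

In this appendix and the next, extend $y^\star$ by 1s and truncate longer prefixes when submitting them.

A *$j$-beam* is a subtree in which each internal node has one or $W$ children, and each leaf has exactly $j$ forks above it. It has $W^j$ leaves. It is *valid* if one leaf is correct, and its *height* is then the length of that leaf. The searcher maintains a valid $(L-1)$-beam, initially the complete tree of depth $L-1$.

**Advancing a leaf $z$.** If $|z|\ge n$, submit it and change nothing. Otherwise, submit a completion of $za$ for each $a\in[W]$ in turn. Stop when a shortlist omits the position of $z$ or of a fork above $z$.

- If it omits the position of a fork $h$, *prune*: delete the branches at $h$ that do not contain $z$, and give $W$ children to each remaining leaf below $h$.
- If it omits only the position of $z$, attach the single child $za$.

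If there is no such omission, change nothing.

An advance uses at most $W$ attempts. By Fact B.1, it preserves validity and does not lower the height.

Suppose $z$ is correct. For the correct $a$, a failed attempt has its first error beyond $za$. Its shortlist must then omit one of the $L$ monitored positions. Advancing the correct leaf therefore either succeeds or raises the height by one.

**Dives.** Choose a uniform leaf and repeatedly advance the end of its branch. A pruning ends the dive. Otherwise, after advance $j<n$, continue with probability $j/(j+1)$, using a fresh coin. If the coin says to stop, or $j=n$, erase the nodes added during the dive. The searcher repeats dives until it succeeds.

Advance $j$ begins with probability at most $1/j$. A dive therefore has expected cost at most $W(1+\ln n)$.

Give a dive on the correct leaf *credit* $j$ if it prunes or succeeds during advance $j$, and zero credit if it is erased. Give other dives zero credit. On the correct leaf, the process
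$$
j\cdot\mathbf 1\{\text{advance }j\text{ begins}\},
$$
stopped at a pruning or success, is a martingale starting at 1. Advance $n$, if reached, succeeds. By optional stopping, the expected credit is 1. Each dive thus has conditional expected credit $W^{-(L-1)}$.

A leaf grows past length $n$ only by acquiring a fork at a position beyond $n$. Such a fork is never pruned. All leaves therefore have length at most $n+L-1$. The initial height is $L-1$, so the total credit, including the successful advance, is at most $n+1$. The expected number of dives is at most $(n+1)W^{L-1}$, which gives the attempt bound.

Between dives, every leaf is a child of a fork. There are $W^{L-2}$ lowest forks, so the beam has $O(W^{L-2}(n+W))$ nodes. A dive adds at most $n$ nodes before it ends. The pointers and counters fit within the stated context bound. ∎

## Appendix G: Proof of Theorem 4.3

Let $D=\min\{n,\lfloor s/W\rfloor\}\ge1$. The searcher maintains a valid 1-beam $F$, initially the root and its children, and repeats the following procedure.

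**Excursions.** Choose a uniform leaf $x$ of $F$. Let $F'$ be the 1-beam consisting of the path to $x$ and all children of $x$. Work on $F'$ using the procedures of Appendix F for $L=2$, after removing the position of the fork of $F$ from each shortlist.

If a shortlist does not contain that position, immediately replace $F$ by $F'$, including any dive in progress, and end the excursion.

The work is divided into *ticks*:

- In each of the first $D$ ticks, advance every leaf of $F'$ once, ending the tick early at a pruning.
- In each later tick, perform $W$ dives.

After tick $t<4n$, continue with probability $t/(t+1)$. If the coin says to stop, or $t=4n$, discard $F'$.

If $x$ is incorrect, its first error is at the fork of $F$, so $F$ is never replaced. If $x$ is correct, the shortlists passed to $F'$ contain the first error and have size at most two. Thus $F$ stays valid.

Each beam has a common prefix of length $O(n)$, branches of length at most $D+1$, and at most one additional dive. The context is $O((n+WD)\log W)=O(s\log W)$ bits.

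Tick $t$ begins with probability at most $1/t$, and its conditional expected cost is at most $W^2(1+\ln n)$. An excursion therefore costs $O(W^2\log^2n)$ in expectation.

**Expected gain.** Suppose $x$ is correct, and condition all the coins tossed between ticks to say "continue". Let $\theta\le4n$ be the last tick begun. Let $G$ be the final height of $F'$ minus $|x|$. Let $\mathcal E$ be the event that the excursion succeeds or replaces $F$.

In the actual excursion, only gains on $\mathcal E$ count, and the coins allow tick $t$ with probability $1/t$. Its expected gain is therefore
$$
g=\mathbb E\big[(G/\theta)\mathbf 1_{\mathcal E}\big].
$$

Initially $G=1$. Each completed tick among the first $D$ adds one, and dives never erase earlier progress. Hence
$$
\min\{\theta,D\}\le G\le n.\tag{6}
$$

Count an interrupted advance of the correct leaf as completed. This overcounts $G$ by at most one. The martingale argument of Appendix F then gives each dive that begins a conditional expected credit of $1/W$. At least $W(\theta-1-D)_+$ dives begin, so
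$$
\mathbb EG\ge1+\mathbb E\min\{\theta-1,D\}+\mathbb E(\theta-1-D)_+-1=\mathbb E\theta-1.
$$
Since $G\ge1$, it follows that $\mathbb EG\ge\mathbb E\theta/2$. There are two cases.

If $\mathbb E\theta\le\sqrt{Dn}$, then $\theta\le2\sqrt{Dn}<4n$ with probability at least $1/2$. This event implies $\mathcal E$, and (6) gives $g\ge\frac14\sqrt{D/n}$.

If $\mathbb E\theta>\sqrt{Dn}$, use $\Pr[\mathcal E^c]\le\mathbb E\theta/(4n)$ to obtain
$$
g\ge\frac{\mathbb EG-n\Pr[\mathcal E^c]}{4n}\ge\frac{\mathbb E\theta}{16n}\ge\frac1{16}\sqrt{D/n}.
$$

An excursion chooses the correct leaf with probability $1/W$, and the total gain is at most $n$. The expected number of excursions is thus at most $16nW\sqrt{n/D}$. Multiplying by their expected cost and using $n/D=O(1+nW/s)$ proves the theorem. ∎

## Appendix H: Proof of Theorem 5.2

We recursively define $\mathrm{Search}_j(u)$. It must succeed within $T_j$ attempts whenever $u$ is correct and its shortlists have size at most $j$ and contain the first error. On any input, it stops if it would exceed its attempt or memory bound.

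$\mathrm{Search}_0(u)$ submits one completion of $u$. Under its promise this attempt cannot fail, so $T_0=1$.

For $j\ge1$, maintain a subtree below $u$ whose leaves have equal depth and include the correct prefix. The *rank* of a leaf is the number of forks above it.

**Thinning.** Suppose all ranks are at most $b$, so there are at most $W^b$ leaves. The operation $\mathrm{Thin}(b)$ repeats the following while some leaf $z$ has rank $b$.

Run $\mathrm{Search}_{j-b}(z)$, passing it only the shortlisted positions beyond $|z|$.

- If a shortlist omits the position of a fork above $z$, interrupt the call and delete the other branches at that fork.
- If the call ends without success or interruption, delete $z$ and any ancestors left childless.

The first deletion is safe by Fact B.1. For the second, a correct $z$ would have received valid shortlists of size at most $j-b$, and the call would have succeeded.

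Each repetition deletes a leaf. Thus $\mathrm{Thin}(b)$ costs at most $W^bT_{j-b}$ attempts and leaves all ranks below $b$.

**The search.** Put
$$
D_j=1,\qquad D_b=\left\lceil s/W^{j-1}\right\rceil W^{j-1-b}\quad(1\le b<j).
$$
Start with the single leaf $u$. For $d=1,\dots,n-|u|$, give each leaf all $W$ children. Then, for $b=j,j-1,\dots,1$, run $\mathrm{Thin}(b)$ if $D_b$ divides $d$. Since $D_{b+1}$ divides $D_b$, the rank condition holds at each call. Finally, submit the at most $W^{j-1}$ remaining leaves.

**Attempts.** For $b<j$ we have $D_b\ge s/W^b$. Hence
$$
T_j\le2nW^j+\frac ns\sum_{b=1}^{j-1}W^{2b}T_{j-b}.
$$
Since $s\ge n$, induction gives $T_j\le2^jnW^{2j-1}$ for $j\ge1$. Substituting this into the recurrence gives
$$
T_L\le2nW^L+(2^L-2)\frac{n^2W^{2L-1}}s.
$$

**Context.** After $\mathrm{Thin}(b)$, each existing level has at most $W^{b-1}$ nodes, and these levels never grow again. At any time, at most $D_b$ levels have more than $W^{b-1}$ nodes. The subtree therefore has at most
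$$
n+1+\sum_{b=1}^jD_bW^b=O(js)
$$
nodes. At most $L$ nontrivial calls are active at once. Their subtrees, pointers and counters occupy $O(L^2s\log W)$ bits. Running $\mathrm{Search}_L$ on the empty prefix proves the theorem. ∎

## Appendix I: Proof of Proposition 3.4

A uniform element of a shortlist is the first error with probability at least $1/L$. A searcher for $1/L$-accurate reflection can therefore be run on shortlists with the same context and the same number of attempts. This transfers the lower bounds.

Conversely, submit each attempt $q$ times, and shortlist the positions returned more than $q/(L+1)$ times. There are at most $L$ such positions. By the Azuma–Hoeffding inequality, the conditional probability of omitting the first error is at most
$$
\exp\!\left(-\frac{2q}{L^2(L+1)^2}\right)\le\frac{\delta'}T.
$$
Until the first omission, the simulation agrees with a run against a valid shortlist reflection. A union bound over $T$ attempts bounds the additional failure probability by $\delta'$. Storing the repeated attempt and its replies takes $O(n\log W+q\log n)$ bits. ∎
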